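# Hard-Capacitated Facility Location with Location-Independent Service Installation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In facility location with service installation costs, introduced by Shmoys, Swamy and Levi, a client can use a facility only if the service it requests has been installed there. We study this problem with *hard capacities*: facility $i$ can be opened at most once, and it serves at most $u_i$ units of demand, summed over all services. Distances form a metric, and a demand larger than one unit may be split.

Our main result is a deterministic 338-approximation algorithm that violates no capacity, under the assumption that the cost of installing a service does not depend on the location. Capacities and opening costs are arbitrary. To our knowledge, no constant factor was known for this problem. The algorithm has two ingredients. The first is a new family of valid inequalities for capacitated facility location, which lets us handle non-metric assignment costs that favor large facilities. The second is a procedure that turns a metric transportation plan into one with small fixed charges while respecting every capacity. For unit demands, we also obtain a 370-approximation when all facilities share a hierarchical installation cost in the sense of Svitkina and Tardos.

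## 1 Introduction

In uncapacitated facility location (UFL) we choose facilities to open from a set $\mathcal F$ and connect a set of clients $\mathcal D$ to them. Opening facility $i$ costs $f_i$, and sending a unit of client $j$'s demand to $i$ costs $c_{ij}$. An open facility can then supply anything, in any quantity. Shmoys, Swamy and Levi [20] removed the first of these idealizations: client $j$ requests a service $g(j)\in\mathcal S$, which must be installed, at a cost, wherever $j$ is served. Capacitated facility location (CFL) removes the second.

We remove both at once. Facility $i$ has an opening cost $f_i\ge0$ and an integer capacity $u_i\ge1$. Client $j$ has an integer demand $d_j\ge 1$, given in binary. Installing service $l$ costs $f^l\ge0$ at any facility, and $c$ is a metric on $\mathcal F\cup\mathcal D$. A solution opens some facilities and assigns each unit of demand to an open facility that has the requested service, with at most $u_i$ units going to $i$. Its cost is $O+I+C$, the sum of its opening, installation and assignment costs.

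The two requirements interact. Suppose that $n$ unit clients request one service of cost 1, and that all distances are zero. There are $n$ free facilities of capacity 1, and one facility of capacity $n$ and cost 1. The optimal CFL solution uses the free facilities and must then pay $n$ for installations, whereas the optimum is 2. Moreover, the problem remains nontrivial after the open facilities are fixed. The services compete for space, and an expensive service should not be scattered over the gaps left by the others.

**Applications and Related Work.** Both applications discussed in [20] have natural capacities. A warehouse pays a setup cost per product line and has limited total throughput. A cache pays for each item it stores and can answer a limited number of requests.

If every client has its own service, we obtain CFL in which a client pays its own fixed charge for each facility that it uses. This model discourages splitting a demand without forbidding it. When splitting is forbidden, even feasibility is NP-hard, and algorithms must exceed the capacities [5]. If the opening costs also vanish, we obtain fixed-charge transportation with source-dependent charges. Chen, Li and Liang [7] give 2-approximations for that problem when the charges are equal or the per-unit costs are zero, and they prove logarithmic hardness for arbitrary per-unit costs.

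Without capacities, [20] gives a 2.391-approximation for location-independent installation costs, later improved to 1.808 [23]. It also gives a 6-approximation when one ordering of the facilities sorts the installation costs of every service, and shows that arbitrary installation costs make the problem set-cover hard. Svitkina and Tardos [22] obtain a ratio of $4.237+\epsilon$ for a common hierarchical cost. Abbasi et al. [1] obtain $O(\log\log|\mathcal D|)$ for a common monotone submodular cost.

Without services, Pál, Tardos and Wexler [19] gave the first constant factor for nonuniform hard capacities, using local search, and Bansal, Garg and Gupta [4] reached a ratio of 5. The standard linear program has a constant integrality gap for uniform opening costs [16], but an unbounded gap in general. An, Singh and Svensson [2] gave the first relaxation with a constant gap, based on multicommodity flows; see also Kao [14].

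In data placement [3, 8] the facilities are already open, and the capacity bounds the number of services rather than the demand served. Guha and Munagala [11] impose both kinds of bounds, and their algorithm exceeds the capacities. Friggstad and Wu [9] consider capacities for groups of clients, without installation costs. None of these results covers our problem.

**Our Results.** We give a deterministic polynomial-time algorithm for the problem defined above that respects all capacities. Its cost is at most
$$17\,O^*+63\,I^*+338\,C^*,$$
where $(O^*,I^*,C^*)$ are the costs of any feasible solution (Theorem 4.2). We have not optimized the constants. One part of the algorithm is a 24-approximation for metric fixed-charge transportation with source-dependent charges (Theorem 4.1).

For unit demands, the method gives a 370-approximation for a common hierarchical installation cost, again with arbitrary hard capacities and opening costs (Theorem 6.1). For uniform capacities, it transfers guarantees for capacitated $k$-median to the version with location-independent installation costs (Theorem 5.1). Some restriction on the installation costs is necessary, by the hardness result of [20]. We do not settle the capacitated problem under the weaker ordering assumption of that paper.

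**Our Techniques.** We use two lower bounds. The first ignores capacities and opening costs, which leaves one UFL instance per service. The second keeps them, but replaces installation costs by a surcharge of $f^{g(j)}/u_i$ on each unit sent from $j$ to $i$. We call this the *linearized problem*. We show that the sum of the two bounds is within a constant factor of the optimum. They play roles similar to the tour bound and the radial bound in vehicle routing [12].

The linearized problem is not a metric CFL instance. The analyses in [2, 19] shortcut long chains of reassignments, and such a shortcut can move an expensive service to a tiny facility. We therefore need a rounding in which demand never moves to a much smaller facility. For each facility with a small fractional opening, we measure how far one must travel to collect a constant fractional weight of such facilities with at least its capacity. We then show that either the demand can be shifted to places where this radius is affordable, or an explicit valid inequality is violated. Rounding or cutting in this manner follows [6, 2], and the idea of reassigning demand within a constant multiple of the fractional assignment comes from [2]. The inequalities themselves are new.

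To open facilities we use the central device of [20]: the independent set in the algorithm of Jain and Vazirani [13] may be selected in an order of our choosing. Here the order is by capacity.

A solution to the linearized problem may still spread a service thinly over many facilities. We gather these fragments at one host, which evicts other demand that must be placed in turn. We choose the hosts so that a constant fraction of the vacated space is refilled in each round, and so that the services already at one host pay for the installation at the next.

## 2 A Linear Program

Write $b_j=f^{g(j)}$, $a^+=\max(a,0)$, and $y(W)=\sum_{i\in W}y_i$. Define
$$O(y)=\sum_i f_iy_i,\qquad C(x)=\sum_{i,j}c_{ij}x_{ij},\qquad A(x)=\sum_{i,j}\frac{b_j}{u_i}\,x_{ij}.$$
The linearized problem is to minimize $O(y)+C(x)+A(x)$ over the integer solutions of
$$
\begin{aligned}
\sum_i x_{ij}&=d_j &&\forall j\\
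\sum_j x_{ij}&\le u_iy_i &&\forall i\\
x_{ij}\ge0,\quad 0\le y_i&\le 1 &&\forall i,j.
\end{aligned}\tag{P}
$$
Here $x_{ij}$ is the amount of demand sent from $j$ to $i$. We write $(X,Y)$ for integer solutions. These are also the solutions of the original problem, with service $l$ installed at $i$ whenever $X_{ij}>0$ for some $j$ with $g(j)=l$.

**Lemma 2.1.** *If an integer solution $(X,Y)$ has installation cost $I$, then $A(X)\le I$.*

*Proof.* Facility $i$ serves at most $u_i$ units. Its contribution to $A(X)$ is therefore at most the largest $b_j$ among its clients, and it pays at least this much for installations. ∎

## 3 An LP-Rounding Algorithm for the Linearized Problem

In this section the $b_j$ may be arbitrary nonnegative numbers. Let
$$\Psi(x,y)=17\,O(y)+29\,C(x)+2.2\,A(x).$$
Given a rational solution $(x,y)$ of (P), our procedure returns one of two things. It either finds an integer solution of linearized cost at most $\Psi(x,y)$, or finds a linear inequality that holds for all integer solutions and fails at $(x,y)$.

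Sort the facilities by nonincreasing capacity, breaking ties arbitrarily, and write $k\preceq i$ if $k$ comes no later than $i$. Let $L=\{i:y_i\ge\frac16\}$ and $K=\mathcal F\setminus L$.

**R1. Computing radii.** For $i\in K$ and $r\ge0$, let
$$N_i(r)=\{k\in K: k\preceq i,\ c_{ik}\le r\}.$$
Let $R_i$ be the least $r$ with $y(N_i(r))\ge\frac1{11}$. If there is no such $r$, call $i$ *isolated* and set $R_i=5\Delta\,C(x)+1$, where $\Delta$ is the least common denominator of the numbers $1.1\,x_{ij}$.

**R2. Shifting demand.** Writing $z_i=\sum_jz_{ij}$, compute an optimal vertex $z$ of
$$\min\Big\{\sum_{i\in K}R_iz_i\ :\ \sum_iz_{ij}=d_j\ \ \forall j,\quad z_i\le u_i\ \ \forall i\in L,\quad 0\le z_{ij}\le1.1\,x_{ij}\ \ \forall i,j\Big\}.$$
This program is feasible, since $x$ satisfies its constraints. Let $q_j$, for $j\in\mathcal D$, and $q_i\ge0$, for $i\in L$, be optimal dual multipliers of the demand and capacity constraints. For $i\in K$ put $q_i=R_i$. Complementary slackness gives
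$$
z_{ij}>0\Rightarrow q_j\ge q_i,\qquad q_j>q_i\Rightarrow z_{ij}=1.1\,x_{ij},\qquad i\in L,\ q_i>0\Rightarrow z_i=u_i. \tag{3.1}
$$
In particular, $q_j\ge0$ for every client $j$.

**R3. Testing an inequality.** Put $p_i=q_i$ for $i\in L$ and $p_i=0$ for $i\in K$. For a client $j$ and $s\ge0$, let
$$W(j,s)=\{k\in K:\ 2c_{kj}\le s<R_k\}.$$
Consider the following inequality in the variables $(X,Y)$, with all other quantities held fixed:
$$
\sum_{i,j:\,z_{ij}>0}z_{ij}\int_{p_i}^{q_j}\big(1-Y(W(j,s))\big)\,ds\ \le\ \sum_{i,j}(q_j-q_i)^+X_{ij}+2C(X)+2C(z). \tag{3.2}
$$
It is linear. Its coefficients can be computed in polynomial time, because each $k$ belongs to $W(j,s)$ for an interval of values of $s$. If $(x,y)$ violates (3.2), return this inequality and stop.

**R4. Choosing leaders.** Let $K^+=\{i\in K:z_i>0\}$, and write $N_i=N_i(R_i)$. Start with $\alpha_i=0$ for all $i\in K^+$. Call $k\in K$ *tight* if $\sum_{i\in K^+:\,k\in N_i}\alpha_i=f_k$. Process $K^+$ in nondecreasing order of $R_i$. When processing $i$, raise $\alpha_i$, possibly by zero, until $N_i$ contains a tight facility, and let $\tau(i)$ be such a facility.

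Two facilities of $\tau(K^+)$ are *dependent* if both lie in $N_i$ for some $i$ with $\alpha_i>0$. Scan $\tau(K^+)$ in the order $\preceq$ and greedily select a maximal independent set $\Lambda$. Its members are the *leaders*. Attach each $i\in K^+\setminus\Lambda$ to a nearest leader $\lambda$ with $\lambda\preceq i$. Lemma 3.4 shows that one exists.

**R5. Opening facilities.** Open $L\cup\Lambda$, and let each of these facilities keep its load $z_i$. For each leader $\lambda$ and integer $a\ge0$, list the facilities attached to $\lambda$ with
$$2^{-a-1}u_\lambda<u_i\le2^{-a}u_\lambda$$
in nondecreasing order of $R_i$. Cut each nonempty list into consecutive *blocks*, ending a block as soon as its $y$-weight reaches $\frac16$. In every block except the last, open a facility of least opening cost. Move the load of the first block to $\lambda$. Move the load of every later block to the facility opened in the preceding block. (A similar shift between consecutive blocks is used in [21].)

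**R6. Assigning demand.** Compute an integer assignment $X$ to the open facilities that respects the capacities and minimizes $C(X)+A(X)$. This is a minimum-cost flow problem.

### 3.1 Analysis

We first show that step R3 never cuts off an integer solution.

**Lemma 3.1.** *Every integer solution $(X,Y)$ of (P) satisfies (3.2).*

*Proof.* For $v\in\mathcal F\cup\mathcal D$ and $s\ge0$, define
$$\phi(v,s)=\min\Big\{s,\ \min_{k\in K:\,Y_k=1}\big(2c_{kv}+(s-R_k)^+\big)\Big\},$$
where an empty minimum is $+\infty$. This function has three properties.

(a) We have $\phi\ge0$ and $\phi(v,0)=0$. Also $\phi(k,R_k)=0$ for every $k\in K$ with $Y_k=1$.

(b) We have $\phi(v,s)-\phi(v',s')\le2c_{vv'}+(s-s')^+$. Indeed, each term of the minimum satisfies this inequality.

(c) For a client $j$ and $0\le s_1\le s_2$,
$$\phi(j,s_2)-\phi(j,s_1)\ge\int_{s_1}^{s_2}\big(1-Y(W(j,s))\big)\,ds.$$

To prove (c), note that $\phi(j,\cdot)$ is continuous and piecewise linear, with slopes 0 and 1. Except at finitely many points, slope 0 at $s$ means that the minimum is attained by an open $k\in K$ with $s<R_k$. Then $2c_{kj}=\phi(j,s)\le s$, so $k\in W(j,s)$. Hence the slope is at least $1-Y(W(j,s))$.

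We now bound the quantity
$$\Phi=\sum_jd_j\,\phi(j,q_j)-\sum_{i\in L}u_i\,\phi(i,q_i)$$
from both sides. The assignment $X$ sends at most $u_i$ units to each $i\in L$. It uses $i\in K$ only if $Y_i=1$, and then $\phi(i,q_i)=0$ by (a). So, by (b),
$$\Phi\le\sum_{i,j}X_{ij}\big(\phi(j,q_j)-\phi(i,q_i)\big)\le\sum_{i,j}(q_j-q_i)^+X_{ij}+2C(X).$$

For $i\in L$, properties (3.1) and (a) give $u_i\phi(i,q_i)=z_i\phi(i,p_i)$. For $i\in K$ we have $\phi(i,p_i)=0$. Therefore, using (b),
$$\Phi=\sum_{i,j}z_{ij}\big(\phi(j,q_j)-\phi(i,p_i)\big)\ge\sum_{i,j}z_{ij}\big(\phi(j,q_j)-\phi(j,p_i)\big)-2C(z).$$
If $z_{ij}>0$, then $p_i\le q_i\le q_j$, so (c) applies to each nonzero term. Comparing the two bounds on $\Phi$ gives (3.2). ∎

The inequality is useful because the sets $W(j,s)$ have little fractional weight.

**Lemma 3.2.** *For every client $j$ and every $s\ge0$, we have $y(W(j,s))<\frac1{11}$.*

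*Proof.* Suppose that $W(j,s)$ is nonempty, and let $k$ be its last member in the order $\preceq$. Any two members are within distance $s$ of each other, so $W(j,s)\subseteq N_k(s)$. Since $s<R_k$, we have $y(N_k(s))<\frac1{11}$, whether or not $k$ is isolated. ∎

**Lemma 3.3.** *If $(x,y)$ satisfies (3.2), then $\sum_{i\in K}R_iz_i\le4.62\,C(x)$, and no facility in $K^+$ is isolated.*

*Proof.* By (3.1), $z_{ij}(q_j-q_i)=1.1\,x_{ij}(q_j-q_i)^+$ for all $i,j$. By Lemma 3.2, the left side of (3.2) at $(x,y)$ is at least
$$\frac{10}{11}\sum_{i,j}z_{ij}(q_j-p_i)=\sum_{i,j}x_{ij}(q_j-q_i)^++\frac{10}{11}\sum_{i\in K}R_iz_i.$$
The first sum also appears on the right side of (3.2). Cancelling it gives
$$\frac{10}{11}\sum_{i\in K}R_iz_i\le2C(x)+2C(z)\le4.2\,C(x),$$
which is the first claim.

The constraint matrix in R2 is totally unimodular, so every $z_{ij}$ is a multiple of $1/\Delta$. An isolated $i\in K^+$ would thus have $R_iz_i>5C(x)$, contradicting the first claim. ∎

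In the next three lemmas we assume that the procedure passes step R3. Thus $y(N_i)\ge\frac1{11}$ for every $i\in K^+$.

**Lemma 3.4.** *The leaders cost at most $11\sum_{k\in K}f_ky_k$ to open. For every $i\in K^+$ there is a leader $\lambda\preceq i$ with $c_{i\lambda}\le3R_i$.*

*Proof.* Every leader is tight, and each $N_i$ with $\alpha_i>0$ contains at most one leader. No facility is paid more than its opening cost. Hence
$$\sum_{\lambda\in\Lambda}f_\lambda\le\sum_{i\in K^+}\alpha_i\le11\sum_{i\in K^+}\alpha_i\,y(N_i)\le11\sum_{k\in K}f_ky_k.$$

Let $k=\tau(i)$, so that $k\preceq i$ and $c_{ik}\le R_i$. If $k$ is a leader, we are done. Otherwise there are a leader $\lambda\preceq k$ and some $i'$ with $\alpha_{i'}>0$ such that $k,\lambda\in N_{i'}$. Facility $k$ is tight once $i$ has been processed, so $i'$ was processed no later than $i$. Thus $R_{i'}\le R_i$, and $c_{i\lambda}\le R_i+2R_{i'}\le3R_i$. ∎

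**Lemma 3.5.** *The fractional assignment produced in R5 respects all capacities.*

*Proof.* A facility $i\in L$ has load $z_i\le u_i$. For $i\in K$ we have $z_i\le1.1\,u_iy_i$ and $y_i<\frac16$. Every block has weight less than $\frac13$, so a block in the list for $(\lambda,a)$ has load at most $\frac{11}{30}2^{-a}u_\lambda$.

A facility opened in this list is not a leader, and it ends up with the load of just one block. Its capacity exceeds $\frac122^{-a}u_\lambda$, which suffices. A leader $\lambda$ keeps its own load and receives at most one block for each $a$. Its total load is at most
$$\frac{11}{60}u_\lambda+\frac{11}{30}u_\lambda\sum_{a\ge0}2^{-a}=\frac{55}{60}u_\lambda.\qquad∎$$

**Lemma 3.6.** *The solution returned in R6 has linearized cost at most $\Psi(x,y)$.*

*Proof.* Opening $L$ costs at most $6\sum_{i\in L}f_iy_i$. The blocks are disjoint, and each block in which we open a facility has weight at least $\frac16$. These facilities therefore cost at most $6\sum_{i\in K}f_iy_i$. Adding the leaders gives at most $17\,O(y)$.

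Suppose that R5 moves the load of $i$ to $k$. Either $k$ is the leader of $i$, or $k$ has the same leader and $R_k\le R_i$. In both cases $c_{ik}\le6R_i$ and $u_k\ge u_i/2$. The resulting fractional assignment therefore has assignment cost at most
$$C(z)+6\sum_{i\in K}R_iz_i\le(1.1+6\cdot4.62)\,C(x)\le29\,C(x),$$
and surcharge at most $2A(z)\le2.2\,A(x)$. It is feasible by Lemma 3.5. By the integrality of minimum-cost flow, step R6 finds an integer assignment of no greater total cost. ∎

**Theorem 3.1.** *In polynomial time we can find an integer solution $(X,Y)$ of (P) such that, for every integer solution $(X^*,Y^*)$,*
$$O(Y)+C(X)+A(X)\le17\,O(Y^*)+29\,C(X^*)+2.2\,A(X^*).$$

*Proof.* Scale the costs so that $\Psi$ has integer coefficients. For an integer $T\ge0$, let $Q_T$ be the convex hull of the integer solutions with $\Psi\le T$. Its vertices have polynomial encoding length. Given a strong separation oracle for such a polytope, the ellipsoid method decides in oracle-polynomial time whether it is empty [10, Theorem 6.4.1].

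We answer a query $(x,y)$ as follows. If it violates (P) or $\Psi\le T$, we return the violated constraint. Otherwise we run R1–R6. If the procedure returns an inequality, we pass it on; it is valid for $Q_T$ by Lemma 3.1. If the procedure returns a solution, we stop and declare *success*; the solution has linearized cost at most $T$ by Lemma 3.6.

In a run without success, every answer is correct both for $Q_T$ and for the empty polytope. The method must then report emptiness, and so $Q_T=\emptyset$. Hence the run succeeds whenever $T\ge\Psi^*$, where $\Psi^*$ is the minimum of $\Psi$ over integer solutions. Binary search finds a successful $T$ such that either $T=0$ or the run for $T-1$ fails. In both cases $T\le\Psi^*$. ∎

## 4 Installing the Services

### 4.1 Consolidating a transportation plan

Fix a set of open facilities and a set of *bundles*. Bundle $t$ has a location in the metric, a positive integer size $D_t$, and a *charge* $b_t\ge0$. A *plan* is a nonnegative integer matrix $x$ with $\sum_ix_{it}=D_t$ for all $t$ and $\sum_tx_{it}\le u_i$ for all open $i$. We assume that a plan exists. Define $C(x)$ and $A(x)$ as before, with bundles in place of clients, and let
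$$B=\sum_tb_t,\qquad E(x)=\sum_{i,t:\,x_{it}>0}b_t.$$
We want a plan for which $C(x)+E(x)$ is small. Recall that a vertex of a transportation polytope with integer data is integral, and that its support is a forest. As in [15], we root this forest and charge each edge to its lower endpoint.

**C1.** Compute a vertex plan $x$ that minimizes $11C(x)+20A(x)$, and discard the facilities that it does not use. Root each tree of its support at a bundle. For a facility $i$ with parent $t$, put $s_i=x_{it}$ and $r_i=c_{it}$. Let $\beta_i$ be the largest charge of a child of $i$, or 0 if $i$ has no children.

**C2.** For each bundle $t$, partition its children into *groups*. The *weight* of a group $U$ is $\sum_{i\in U}s_i/u_i$. Start with singletons, and merge two groups as long as both have weight at most $\frac1{20}$.

**C3.** For each group $U$, set $U_1=U$, and do the following for $a=1,2,\dots$ while $U_a\ne\emptyset$. Let $n_a=s(U_a)$. Let $m_a$ be the least $r$ such that $s(\{i\in U_a:r_i\le r\})\ge n_a/2$. Put
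$$H_a=\{i\in U_a:\ r_i\le m_a,\ u_i\ge n_a\},\qquad U_{a+1}=U_a\setminus H_a.$$
The *host* $h_a$ is a member of $H_a$ with least $\beta_i$.

**C4.** Give every facility a *level* $\gamma_i$. In a group with parent $t$, set
$$\gamma_{h_1}=\max(\beta_{h_1},b_t),\qquad \gamma_{h_a}=\max(\beta_{h_a},\beta_{h_{a-1}})\quad(a\ge2).$$
Every other facility has $\gamma_i=\beta_i$. A plan *respects the levels* if it uses a pair $(i,t)$ only when $b_t\le\gamma_i$. Return a vertex plan $\hat x$ that minimizes $C$ among the plans that respect the levels.

**Lemma 4.1.** *In every group $U$ we have $n_{a+1}\le\frac35n_a$ for all $a$. In particular, every $H_a$ is nonempty. Moreover, $\sum_an_am_a\le5\sum_{i\in U}s_ir_i$.*

*Proof.* If $U$ is a singleton, then $H_1=U$. Otherwise $U$, and hence each $U_a$, has weight at most $\frac1{10}$. The members of $U_a$ with $u_i<n_a$ then satisfy
$$\sum s_i\le n_a\sum \frac{s_i}{u_i}\le\frac{n_a}{10}.$$
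So $s(H_a)\ge\frac12n_a-\frac1{10}n_a=\frac25n_a$, which proves the first claim.

Fix $r\ge0$, and let $a$ be the first index with $m_a>r$, if there is one. By the definition of $m_a$, we have $s(\{i\in U:r_i>r\})>n_a/2$. Therefore
$$\sum_{a':\,m_{a'}>r}n_{a'}\le\sum_{a'\ge a}n_{a'}\le\tfrac52n_a\le5\,s(\{i\in U:r_i>r\}).$$
If there is no such index, the leftmost sum is zero. Integrating over $r$ proves the second claim. ∎

**Lemma 4.2.** *Some plan that respects the levels has assignment cost at most $11C(x)$.*

*Proof.* View $x$ as a placement of individual units, each carrying the charge of its bundle. Fill all unused capacity with dummy units of charge 0. The groups partition the facilities, so we may rearrange each group separately.

Consider a group $U$ with parent $t$. Remove the $n_1$ units of $t$ from $U$ and put them in a pile. We maintain two invariants at the start of round $a$:

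1. The pile has $n_a$ units, each of charge at most $\gamma_{h_a}$.
2. Each $i\in U_a$ has $s_i$ vacancies and $u_i-s_i$ original occupants, each of charge at most $\beta_i$.

In round $a$, place the entire pile at $h_a$ and evict $n_a-s_{h_a}$ original occupants. There are enough of them because $u_{h_a}\ge n_a$. The evicted units have charge at most $\beta_{h_a}$, and $\beta_{h_a}\le\beta_i\le\gamma_i$ for all $i\in H_a$. Use them to fill the vacancies in $H_a\setminus\{h_a\}$. Exactly $n_{a+1}$ units remain, and they form the next pile. The invariants are preserved because $\gamma_{h_{a+1}}\ge\beta_{h_a}$. When the pile is empty, delete the dummy units. The result respects both capacities and levels.

To bound the cost, keep the pile at the location of $t$. Filling the vacancies costs $\sum_{i\in U}s_ir_i$, which is what $x$ paid for the units that we removed. Each eviction in round $a$ causes one trip from $h_a$ to $t$ and one additional trip from $t$ to $h_a$. By the triangle inequality and Lemma 4.1, the assignment cost increases by at most
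$$2\sum_an_am_a\le10\sum_{i\in U}s_ir_i.$$
Summing over all groups gives an increase of at most $10C(x)$. ∎

**Lemma 4.3.** $E(\hat x)\le4B+20A(x)$.

*Proof.* Each bundle is a child of at most one facility, so $\sum_i\beta_i\le B$. Among the groups with parent $t$, at most one has weight at most $\frac1{20}$. There are therefore at most $1+20\sum_ix_{it}/u_i$ such groups. In C4, the charge $b_t$ enters one level for each of these groups, and each $\beta_i$ enters at most two levels. Hence
$$\sum_i\gamma_i\le\big(B+20A(x)\big)+2B.$$

The support of $\hat x$ is a forest, which we root arbitrarily. The edge from a bundle $t$ to its parent contributes $b_t$ to $E(\hat x)$. The edge from a facility $i$ to its parent contributes at most $\gamma_i$. Thus $E(\hat x)\le B+\sum_i\gamma_i$. ∎

**Theorem 4.1.** *In polynomial time we can find a plan $\hat x$ such that, for every plan $x'$,*
$$C(\hat x)+E(\hat x)\le11C(x')+20A(x')+4B.$$
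*In particular, $\hat x$ minimizes $C+E$ to within a factor of 24.*

*Proof.* The bound follows from Lemmas 4.2 and 4.3 and the choice of $x$ in C1. The algorithm solves two transportation problems and performs at most $|\mathcal F|$ rounds in C3. Individual units appear only in the analysis, so the running time is polynomial for binary sizes. Finally, $B\le E(x')$, and $A(x')\le E(x')$ because $x'_{it}\le u_i$. ∎

### 4.2 The complete algorithm

**M1.** Apply Theorem 3.1 with distances $11c_{ij}$ and with $20b_j$ in place of $b_j$. Let $(X,Y)$ be the result, and open the facilities with $Y_i=1$.

**M2.** For each requested service $l$, consider the UFL instance whose clients are those requesting $l$, with their demands, and in which every facility of $\mathcal F$ costs $f^l$. Run the deterministic 1.52-approximation algorithm for metric UFL of [18]. The clients assigned to one facility $v$ form a bundle, with location $v$, charge $f^l$, and size equal to their total demand.

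**M3.** Apply Theorem 4.1 to these bundles and the open facilities. Distribute the units of each bundle according to $\hat x$, and install the services that this requires.

Below, $(O^*,I^*,C^*)$ are the costs of an arbitrary feasible solution.

**Lemma 4.4.** *Starting from any integer solution $(X,Y)$ of (P), steps M2 and M3 produce a feasible solution that uses only facilities with $Y_i=1$ and satisfies*
$$I+C\le11C(X)+20A(X)+19(I^*+C^*).$$

*Proof.* Let $C_0$ be the total assignment cost in M2. The total facility cost in M2 is $B$. The reference solution gives solutions to the UFL instances of total cost at most $I^*+C^*$, so $B+C_0\le1.52(I^*+C^*)$.

Summing $X$ over the clients of each bundle gives a plan $x'$ with $A(x')=A(X)$ and $C(x')\le C(X)+C_0$. The output has $I\le E(\hat x)$ and $C\le C_0+C(\hat x)$. By Theorem 4.1,
$$I+C\le11C(X)+20A(X)+12C_0+4B.$$
The lemma follows because $12\cdot1.52<19$. ∎

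**Theorem 4.2.** *For metric facility location with hard capacities and location-independent service installation costs, steps M1–M3 run in polynomial time and return a feasible solution of cost at most $17\,O^*+63\,I^*+338\,C^*$. In particular, the cost is at most $338\cdot OPT$.*

*Proof.* Theorem 3.1 and Lemma 2.1 give
$$O(Y)+11C(X)+20A(X)\le17\,O^*+319\,C^*+44\,I^*.$$
Now apply Lemma 4.4. ∎

## 5 The $k$-Median Variant

Suppose that at most $k$ facilities may be opened, that there are no opening costs, and that all capacities equal $u$. Without services this is uniform capacitated $k$-median. Since M2 and M3 never open a facility, we can replace M1 by any algorithm for that problem.

**Theorem 5.1.** *Suppose that an algorithm for uniform capacitated $k$-median respects the capacities, opens at most $k'$ facilities, and has cost at most $\rho$ times the optimum with $k$ facilities. Then, with location-independent installation costs, we can respect the capacities, open at most $k'$ facilities, and pay at most $11\rho+39$ times the optimum with $k$ facilities.*

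*Proof.* Let $I^*$ and $C^*$ be the costs of an optimal solution with services. The given algorithm, run without the services, returns $(X,Y)$ with $C(X)\le\rho C^*$. The surcharge $A(X)=\sum_jd_jb_j/u$ is the same for every assignment, so it is at most $I^*$ by Lemma 2.1. Lemma 4.4 bounds the final cost by $(11\rho+19)C^*+39I^*$. ∎

For example, for unit demands and any fixed $\epsilon>0$, Li [17] gives such an algorithm with $k'=\lceil(1+\epsilon)k\rceil$ and $\rho=\exp(O(1/\epsilon^2))$.

## 6 Extensions

**Hierarchical Installation Costs.** Services may share components. In the model of [22], the clients have unit demands and are the leaves of a rooted tree with nonnegative node costs. A facility that serves a set $\Gamma$ of clients pays $w(\Gamma)$, the total cost of the nodes on the paths from $\Gamma$ to the root. The function $w$ is monotone and subadditive. Svitkina and Tardos give a 4.24-approximation for minimizing these costs plus the assignment cost, when there are no capacities or further opening costs. We allow both, so facility $i$ pays $f_i+w(\Gamma)$ and requires $|\Gamma|\le u_i$.

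Put $b_j=w(\{j\})$. Lemma 2.1 still holds because $w$ is monotone. We change the algorithm in three places.

- In M1, use $40b_j$ instead of $20b_j$.
- In M2, run the algorithm of [22], and let $\Gamma_v$ be the set of clients that it assigns to $v$. Split $\Gamma_v$ into the classes $\{j:2^a\le b_j<2^{a+1}\}$ for $a\in\mathbb Z$, together with $\{j:b_j=0\}$. Each nonempty class is a bundle $t$ located at $v$, with charge $b_t=\max_{j\in t}b_j$.
- In M3, list each bundle in depth-first order of the tree, and give each facility $i$ a consecutive piece of length $\hat x_{it}$.

**Lemma 6.1.** *The bundles formed from $\Gamma_v$ satisfy $\sum_tw(t)\le3w(\Gamma_v)$. If a bundle $t$ is cut into $m$ consecutive pieces, their $w$-values sum to at most $w(t)+(m-1)b_t$.*

*Proof.* Regard the cost of each node, including the root, as the length of an edge above it. Client $j$ then lies at depth $b_j$. Let $\nu(s)$ be the number of points at depth $s$ on the paths leading to $\Gamma_v$, so that $w(\Gamma_v)=\int_0^\infty\nu$. Define $\nu_a\le\nu$ in the same way for class $a$. No path of this class ends before depth $2^a$, so $\nu_a$ is nondecreasing on $(0,2^a)$. The cost of the class is therefore
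$$\int_0^{2^{a+1}}\nu_a\le2\int_{2^{a-1}}^{2^a}\nu+\int_{2^a}^{2^{a+1}}\nu.$$
The class with $b_j=0$ costs nothing. Summing over $a$ proves the first claim.

The clients of $t$ below any node form an interval in depth-first order. A node counted in $w(t)$ is thus paid for once, plus once for each cut inside its interval. The nodes whose intervals contain a given cut all lie on the root path of a client next to that cut. Their total cost is at most $b_t$. ∎

**Theorem 6.1.** *There is a 370-approximation algorithm, violating no capacity, for metric facility location with unit demands, arbitrary hard capacities and opening costs, and a hierarchical installation cost common to all facilities.*

*Proof.* Let $C_0$ be the assignment cost in M2, and let $I_0=\sum_vw(\Gamma_v)$. Then $I_0+C_0\le4.24(I^*+C^*)$. Put $J=\sum_tw(t)$. By monotonicity and Lemma 6.1, $B\le J\le3I_0$. By subadditivity and Lemma 6.1, the installation cost of the output is at most $J+E(\hat x)-B$.

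The plan $x'$ induced by $X$ satisfies $C(x')\le C(X)+C_0$. It also satisfies $A(x')\le2A(X)$, because $b_t\le2b_j$ for all $j\in t$. By Theorem 4.1, the total cost is at most
$$O(Y)+11C(X)+40A(X)+12C_0+J+3B.$$
By Theorem 3.1 and Lemma 2.1, the first three terms sum to at most $17\,O^*+319\,C^*+88\,I^*$. The remaining terms sum to at most $12(C_0+I_0)\le51(I^*+C^*)$. ∎

**Location-Dependent Costs.** Section 4 relies on the charge of a bundle being the same at every facility. Whether a constant factor is possible with hard capacities under the general ordering assumption of [20] remains open.
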